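# Voter Dynamics and Cauchy Metastability in Decentralized Alternating LoRA with Exact Local Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized alternating LoRA trains one factor at a time for $T$ rounds while gossiping both, and recent work selects $T$ from the spectral gap of the network. We show that, when local subproblems are solved exactly, the spectral gap does not determine how long the clients' factors take to align. We study least-squares clients with a common rank-$r$ optimum. Our lower bounds require a common direction in the initial factors, which is present at rank one, and at every rank $r$ when the input dimension is $r+1$. On every connected graph, as communication becomes rare on the scale of a phase, the clients' orientations follow the voter model. On Erdős–Rényi gossip with $m$ clients, a constant spectral gap and any fixed $T$, alignment takes $m^{\Omega(1)}$ rounds for an open dense set of initial distributions, because the factors are trapped near a Cauchy law. For an explicit family of instances, the alignment time falls from polynomial to logarithmic in $m$ when $T$ reaches the order of the mixing time of the network.

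## I. Introduction

Low-rank adaptation (LoRA) [1] writes a weight update as a product $BA$. When federated clients average the factors separately, the result contains cross terms $B_iA_j$ that no client has trained. FFA-LoRA [2] avoids them by freezing one factor, and RoLoRA [3] by training the factors in turn under a server.

Wang et al. [4] carried alternation over to serverless networks. Their method, TAD-LoRA, changes the trained factor every $T$ rounds and gossips both factors in every round. They recommend $T=\Theta(1/\sqrt{p\lambda_2})$, where $p$ is the probability that a link is active and $\lambda_2$ is the algebraic connectivity of the graph. Their analysis treats local training as a small perturbation of gossip. Their reported gains, however, are largest when communication is scarce and clients take many local steps between exchanges. This paper asks: *when local training runs to completion between exchanges, how long does alternation take to align the factors, and how should $T$ depend on the network?*

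We consider least-squares clients that share a rank-$r$ optimum and solve each local subproblem exactly. The algorithm then becomes a gossip process that alternates between arithmetic and harmonic means. Either mean alone gives consensus at the spectral rate, but their alternation can be polynomially slower.

Our contributions are as follows. The lower bounds use the common-direction condition of Assumption V.2.

- **Long phases.** At any rank, under sparse activation, one phase of length $O(\log(m\kappa)/(p\lambda_2))$ aligns the clients permanently with high probability. Here $\kappa$ measures the initial conditioning (Theorem V.4).
- **Voter dynamics on every graph.** If $p\to0$ and $pT\to0$, as under the rule of [4], the clients' orientations follow the voter model. From a split start on a regular expander, alignment takes $\Omega(m)$ relaxation times (Theorem V.5).
- **Metastability at constant spectral gap.** Our main result concerns the Erdős–Rényi topology of [4], with $pm\le1$ fixed. For every fixed $T$ and an open dense set of initial laws, the clients approach a nondegenerate Cauchy distribution and stay near it for $m^{\Omega(1)}$ rounds (Theorem V.6).
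- **The order of the switching threshold.** For an explicit family at every rank, alignment takes $m^{\Omega(1)}/(pm)$ rounds if $T\le c\log m/(pm)$. It takes $O(\log m/(pm))$ rounds after the initial phase if $T\ge C\log m/(pm)$ (Corollary V.7).

These results concern exact local solves. They do not address the small-stepsize regime analyzed in [4].

## II. Related Work

### A. Decentralized Learning

Linear gossip contracts at a rate set by the spectral gap [5], and decentralized SGD inherits this parameter [6]. Vogels et al. [7] showed that the gap can give too pessimistic a picture of a topology. In our setting it is too optimistic, by a polynomial factor.

### B. LoRA in Federated Learning

The decentralized analyses [4], [8] use small steps and bounded factors. Chen et al. [9] emphasize that factor averaging depends on the *gauge*, the choice of factorization of a given product. We study how alternation and gossip move this gauge.

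Gamarnik and Misra [10] proved convergence of decentralized alternating least squares for rank-one completion under a nonnegativity assumption. At rank one and with a fixed symmetric mixing matrix, our recursion is Sinkhorn's iteration [11], whose classical theory also assumes positivity. The effects studied here arise from mixed signs.

### C. Interacting Particle Systems

We use the standard martingale bound for the voter model [12] and the closure of Cauchy laws under averaging and holomorphic maps [13], [14]. The Cauchy family plays the role that the Ott–Antonsen manifold plays for coupled oscillators [15]. The mean-field approximation over bounded times follows Wild [16] and Graham and Méléard [17]. Following a particle system for long times near a manifold of equilibria is a known strategy for diffusions [18]. Our particles receive no external noise, so the required smoothing has to come from the interaction itself (Lemma A.4).

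## III. Motivation and Analysis

Suppose that every client fits the scalar target $1$, so client $i$ holds $B_i=x_i$ and $A_i=1/x_i$. Two clients holding $x$ and $y$ average their factors and then retrain the active one. Both end up with

$$
x\oplus_+y=\frac{x+y}{2}\quad\text{if }B\text{ is frozen},\qquad
x\oplus_-y=\frac{2xy}{x+y}\quad\text{if }A\text{ is frozen}.
$$

**Why frequent switching is slow.** The product of the two means is $xy$. If $x$ and $y$ have opposite signs, exactly one of the means is positive. The phase in which the clients happen to meet therefore decides whose sign survives, and the majority gains no advantage.

**Why a longer constant interval does not help.** An average of independent copies of a Cauchy variable has the same law as one copy. The reciprocal of a Cauchy variable is again Cauchy. Both means therefore preserve every Cauchy law, and each switch turns values near zero into heavy tails that averaging cannot shrink.

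The difficulty is that clients remain independent only for about $\log m$ rounds. A polynomial lower bound must control their dependence long after every client has influenced every other.

## IV. Methodology

### A. Decentralized Communication Model

We use the edge-activation model of [4]. There are $m$ clients on a connected graph with edge set $\mathcal E$, maximum degree $\Delta$ and algebraic connectivity $\lambda_2$. In each round, every edge is active independently with probability $p$. The active edges average their endpoints in uniformly random order, which gives a mixing matrix $W_t$. Erdős–Rényi gossip is the case of the complete graph, where $p\lambda_2=pm$.

### B. Alternating LoRA with Exact Local Solves

Let $\Theta^\star=UV^\top$ have rank $r$, where $V\in\mathbb R^{d\times r}$ has orthonormal columns. Client $i$ has input covariance $\Sigma_i\succ0$ and loss

$$
f_i(BA)=\tfrac12\big\|(BA-\Theta^\star)\Sigma_i^{1/2}\big\|_F^2 .
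$$

All clients start from the same rank-$r$ matrix $A_0\in\mathbb R^{r\times d}$ and from $B=0$. In round $t\ge0$, each client minimizes $f_i$ over $B_i$ if $\lfloor t/T\rfloor$ is even, and over $A_i$ otherwise. Both factors are then mixed by $W_t$.

### C. The Gauge Recursion

Put $G_i^0=V^\top\Sigma_iA_0^\top(A_0\Sigma_iA_0^\top)^{-1}$. For $n\ge1$ and $W=W_{T+n-2}$, define

$$
G_i^n=\begin{cases}\sum_jW_{ij}G_j^{n-1},&\lceil n/T\rceil\text{ odd},\\[2pt]
\big(\sum_jW_{ij}(G_j^{n-1})^{-1}\big)^{-1},&\lceil n/T\rceil\text{ even}.\end{cases}\tag{IV.1}
$$

**Proposition IV.1.** *As long as these matrices are invertible, the factors after the local solve of round $T+n-1$, for $n\ge1$, are $B_i=UG_i^n$ and $A_i=(G_i^n)^{-1}V^\top$.*

*Proof.* During the initial phase $A_i=A_0$, so every solve returns $UG_i^0$. If the frozen factor is $B=UG$, the unique minimizer is $A=G^{-1}V^\top$. If it is $A=HV^\top$, the unique minimizer is $B=UH^{-1}$. Mixing averages $G$ in the first case and $H$ in the second. ∎

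The cross terms satisfy

$$
B_iA_j-\Theta^\star=U(G_iG_j^{-1}-I)V^\top .
$$

For $\varepsilon\in(0,1)$, call the clients *$\varepsilon$-aligned* if $\|G_iG_j^{-1}-I\|_2\le\varepsilon$ for all $i,j$. Let $n_\varepsilon$ be the first step $n$ at which this holds.

## V. Convergence Analysis & Switching Interval

### A. Setup and Assumptions

**Assumption V.1 (Nondegeneracy).** Every matrix obtained from the $G_i^0$ by finitely many pairwise arithmetic and harmonic means is well defined and invertible.

**Assumption V.2 (Common direction).** There are nonzero vectors $u,u'$ and real numbers $x_i^0$ such that $G_i^0u=x_i^0u'$ for every $i$.

Under these assumptions $G_i^nu=x_i^nu'$, where the scalars $x_i^n$ also follow (IV.1). We call the sign of $x_i^n$ the client's *orientation*.

Opposite orientations damage the model. If $x_ix_j<0$, then $Q=G_iG_j^{-1}$ has the negative eigenvalue $x_i/x_j$. Averaging these two clients gives

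$$
\Big\|\tfrac{B_i+B_j}{2}\,\tfrac{A_i+A_j}{2}-\Theta^\star\Big\|_2
=\tfrac14\big\|U(Q+Q^{-1}-2I)\big\|_2\ge\sigma_r(\Theta^\star).
$$

Alignment forces all orientations to agree, and once they agree they do so forever.

**Lemma V.3.** *Suppose that $r=1$ or $d=r+1$, and that the numbers $\det G_i^0$ are independent and atomless. Then both assumptions hold almost surely, with $x_i^n=\det G_i^n$. If $d=r+1$, and $a$ and $v$ are unit vectors spanning the kernels of $A_0$ and $V^\top$, then*

$$
x_i^0=c_0\,\frac{a^\top\Sigma_i^{-1}v}{a^\top\Sigma_i^{-1}a}\tag{V.1}
$$

*for a constant $c_0\ne0$ that depends only on $A_0$, $V$ and the signs of $a,v$.*

Assumption V.2 also holds in any dimension when there are two client types, with initial gauges $G$ and $G'$, and $G^{-1}G'$ has a real eigenvalue.

### B. Long Phases

**Theorem V.4.** *Let Assumption V.1 hold, let $p\Delta\le1$, and suppose that $\bar G=\frac1m\sum_iG_i^0$ is invertible. Put*

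$$
\kappa^2=\frac1m\sum_i\|G_i^0\bar G^{-1}-I\|_F^2,\qquad
n_0=\Big\lceil\frac{15}{p\lambda_2}\log\Big(1+\frac{64m\kappa^2}{\varepsilon^2\delta}\Big)\Big\rceil .
$$

*If $T\ge n_0$, then with probability at least $1-\delta$ the clients are $\varepsilon$-aligned at every step $n\ge n_0$.*

### C. Weak Communication

In the *voter model*, each edge rings at rate one, and a uniformly chosen endpoint then copies the other's sign. Let $t_{\rm vote}$ be its consensus time when it starts from the signs of $x^0$.

**Theorem V.5.** *Fix a connected graph and initial data satisfying Assumptions V.1 and V.2. Let $p\to0$ with $pT\to0$.*

*(a) For each $t$, the orientations at step $\lfloor t/p\rfloor$ converge in law to the voter model at time $t$. If each sign is initially held by at least $k\ge1$ clients, then*

$$
\limsup\ \mathbb P(p\,n_\varepsilon\le t)\le\mathbb P(t_{\rm vote}\le t)\le|\mathcal E|\,t/k^2 .
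$$

*(b) If $r=1$ and the $x_i^0$ are independent standard Cauchy variables, then for $\delta\in(0,1)$ and an absolute constant $C$,*

$$
\liminf\ \mathbb P\Big(p\,n_\varepsilon\le t+\frac C{\lambda_2}\log^2\frac m{\varepsilon\delta}\Big)\ge\mathbb P(t_{\rm vote}\le t)-\delta .
$$

On a regular expander with $k=\Omega(m)$, part (a) gives $n_\varepsilon=\Omega(m/(p\lambda_2))$. Long phases need only $O(\log m/(p\lambda_2))$ steps when $\kappa$ is polynomial in $m$.

### D. Metastability at Constant Spectral Gap

For $z$ in the upper half-plane $\mathbb H$, let $\mathsf P_z$ be the Cauchy law with location $\operatorname{Re}z$ and scale $\operatorname{Im}z$. For a signed measure $\sigma$ on the circle $\mathbb R\cup\{\infty\}$, let $\|\sigma\|=\sup_I|\sigma(I)|$, where $I$ ranges over arcs. Let $\mathcal D$ be the set of probability densities $q$ with finite norm $(\int q(x)^2(1+x^2)\,dx)^{1/2}$, with the topology of that norm. Let $\hat\nu^n$ be the empirical distribution of $x_1^n,\dots,x_m^n$.

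**Theorem V.6.** *Consider the complete graph with $p=\gamma/m$ and $0<\gamma\le1$. Let Assumptions V.1 and V.2 hold, with $x_i^0$ independent and identically distributed.*

*(a) Fix $\gamma$ and $T$. There is an open dense subset of $\mathcal D$ such that, for each initial density in it, there exist $z\in\mathbb H$, $c>0$ and $m_0$ with*

$$
\mathbb P\big(\|\hat\nu^n-\mathsf P_z\|>m^{-c}\big)\le m^{-c}\tag{V.2}
$$

*whenever $m\ge m_0$ and $\log m\le\gamma n\le m^c$.*

*(b) Fix $z\in\mathbb H$. There exist $c>0$ and $m_0$, depending only on $z$, with the following property. If $m\ge m_0$, the initial law is within $m^{-1/4}$ of $\mathsf P_z$, and $\gamma T\le c\log m$, then (V.2) holds whenever $\gamma n\le m^c$.*

*In both cases $n_\varepsilon>m^c/\gamma$ with probability at least $1-m^{-c}$.*

Every Cauchy law gives positive mass to both signs. At each of these steps, with high probability, a constant fraction of the client pairs therefore have opposite orientations.

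**Corollary V.7.** *Let $d=r+1$, let $A_0$ and $\Theta^\star$ have different row spaces, and fix $\varepsilon$. Consider the complete graph with $p=\gamma/m$ and $0<\gamma\le1$. The following bounds hold with probability tending to one as $m\to\infty$.*

*(a) For every fixed $\gamma$ and $T$, there is a distribution of covariances, independent of $m$ and with bounded condition number, for which $n_\varepsilon\ge m^{\Omega(1)}$.*

*(b) Let $\Sigma_i=(s_is_i^\top+I/m)^{-1}$, with independent standard Gaussian vectors $s_i$. There are $c,C>0$, depending only on $A_0,V,\varepsilon$, such that*

$$
T\le\frac{c\log m}{\gamma}\ \Longrightarrow\ n_\varepsilon>\frac{m^c}{\gamma},
\qquad
T\ge\frac{C\log m}{\gamma}\ \Longrightarrow\ n_\varepsilon\le\frac{C\log m}{\gamma}.
$$

**Discussion.** With exact local solves, no switching rule that depends only on $p\lambda_2$ can guarantee alignment in polylogarithmic time. This holds even when all clients have the same optimum and their condition numbers are bounded. In the family of part (b), a phase must last for a constant fraction of the mixing time of the whole network.

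## VI. Conclusion

With a shared optimum and exact local solves, decentralized alternating LoRA alternates between arithmetic and harmonic gossip. Along a common direction, frequent switching produces voter dynamics, and fixed switching intervals generically produce a long-lived Cauchy state on Erdős–Rényi gossip. Sufficiently long phases avoid both effects.

**Future Work.** We have not optimized the exponent in Theorem V.6 or proved a matching upper bound for it. We also do not know whether its open dense set contains every density that charges both signs. Lower bounds without a common direction, and the effects of weight decay and inexact solves, remain open.

## Appendix: Full Theoretical Analysis

**Roadmap.** Sections A–C prove Lemma V.3 and Theorems V.4 and V.5. After the preliminaries of Section D, the proof of Theorem V.6 has four parts.

1. The empirical distribution follows a deterministic flow up to small jumps (Section E).
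2. Near a Cauchy law, the linearized flow amplifies errors at most linearly in time (Section F).
3. The interaction smooths small scales, which makes the nonlinear term negligible for polynomially long times (Sections G and H).
4. The Cauchy family attracts an open dense set of densities (Section I).

Section J combines them.

### A. Proof of Lemma V.3

The row spaces of $V^\top$ and $A_0$ share a subspace of dimension $r-1$. If $y^\top V^\top=y'^\top A_0$ lies in it, then $y^\top G_i^0=y'^\top$ for every $i$. The matrices satisfying these constraints form a family $\{G_1^0+u'w^\top:w\in\mathbb R^r\}$ for some $u'\neq0$. This family is closed under both means, because the constraints can also be written $y'^\top G^{-1}=y^\top$.

Put $u=\det(G_1^0)(G_1^0)^{-1}u'$. The matrix determinant lemma gives $Gu=\det(G)u'$ throughout the family, so determinants follow the scalar means. Each iterated mean is a rational function of $x^0$ that equals $1$ at $(1,\dots,1)$. A product of atomless laws gives zero mass to the zeros of a nonzero polynomial. Hence Assumption V.1 holds almost surely.

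For (V.1), we may take the rows of $A_0$ orthonormal, which changes only $c_0$. Jacobi's complementary minor formula gives $\det(V^\top\Sigma A_0^\top)=\pm\det(\Sigma)\,a^\top\Sigma^{-1}v$, with a sign independent of $\Sigma$. It also gives $\det(A_0\Sigma A_0^\top)=\det(\Sigma)\,a^\top\Sigma^{-1}a$. ∎

### B. Proof of Theorem V.4

Right multiplication commutes with (IV.1) and preserves $G_iG_j^{-1}$, so assume $\bar G=I$.

With probability at least $p(1-p)^{2(\Delta-1)}\ge pe^{-2}$, a given edge $ij$ is active and no adjacent edge is. It then lowers $\sum_k\|G_k-I\|_F^2$ by $\frac12\|G_i-G_j\|_F^2$, and no other edge raises this sum. Each arithmetic step therefore multiplies its expectation by at most $1-p\lambda_2/(2e^2)\le e^{-p\lambda_2/15}$. By Markov's inequality, with probability at least $1-\delta$ all clients satisfy $\|G_i^{n_0}-I\|_2\le h:=\varepsilon/8$.

Such matrices belong to

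$$
\mathcal B=\{G:\ \|(G-I)y\|\le h\|(G+I)y\|\text{ for all }y\}.
$$

After squaring, each constraint is convex in $G$, so $\mathcal B$ is convex. Its elements are invertible, and replacing $y$ by $G^{-1}y$ shows that it is closed under inversion. All later iterates thus stay in $\mathcal B$. On $\mathcal B$ we have $\|G-I\|_2\le2h/(1-h)\le2\varepsilon/7$. Hence $\|G_iG_j^{-1}-I\|_2\le(1+2\varepsilon/7)^2-1\le\varepsilon$. ∎

### C. Proof of Theorem V.5

**The limit process.** The waiting time $J$ until the next round with an active edge is geometric, and $pJ$ converges to an exponential variable of rate $|\mathcal E|$. Independently of $J$, that round has a single, uniformly distributed active edge with probability $1-O(p)$.

The laws of $J$ and $J+T$ differ in total variation by at most $p|\mathcal E|T\to0$. We may therefore replace $J$ by $J+bT$, where $b$ is an independent fair bit. The type of mean then becomes a fair coin independent of $J$, while the rescaled time changes by at most $pT$. These estimates are uniform in the current position in the schedule.

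It follows that the list of edges and means used up to step $\lfloor t/p\rfloor$ converges in law. In the limit, each edge rings at rate one and applies $\oplus_+$ or $\oplus_-$ according to a fair coin.

**(a)** Equal signs are preserved by both means. If $xy<0$, then $(x\oplus_+y)(x\oplus_-y)<0$, so the two endpoints receive a common uniform sign. This is the voter model.

The number $S_t$ of negative clients is a martingale with jumps $\pm1$ at total rate at most $|\mathcal E|$. Thus $\mathbb E(S_t-S_0)^2\le|\mathcal E|t$. Consensus by time $t$ requires $|S_t-S_0|\ge k$, and alignment requires consensus. Chebyshev's inequality proves (a).

**(b)** Condition on the rings and coins. Then $x_j(t)$, as a function of $x^0$, is rational, maps $\mathbb H^m$ holomorphically into $\mathbb H$, and equals $\mathrm i$ at $(\mathrm i,\dots,\mathrm i)$. The Poisson formula in each variable gives $\mathbb Ee^{\mathrm i\xi x_j(t)}=e^{-\xi}$ for $\xi>0$. So $x_j(t)$ is standard Cauchy. With $K=\log(4m/\delta)$, all the numbers $y_j=\log|x_j(t)|$ lie in $[-K,K]$, except with probability $\delta/2$.

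Suppose that this holds and that $t_{\rm vote}\le t$. A later ring on $ij$ replaces both $y_i$ and $y_j$ by

$$
\tfrac12(y_i+y_j)\pm\log\cosh h,\qquad h=\tfrac12|y_i-y_j|\le K,
$$

with a fair sign. The values stay in $[-K,K]$. Since $h-\log\cosh h\ge\frac12\min(h,1)$, the ring lowers $\mathcal V=\sum_j(y_j-\bar y)^2$ in expectation by at least

$$
2\big(h^2-(\log\cosh h)^2\big)\ge h^2/K .
$$

After a further time $s$ we therefore have $\mathbb E\mathcal V\le mK^2e^{-\lambda_2s/(4K)}$. Take $s=\frac{4K}{\lambda_2}\log\frac{16mK^2}{\varepsilon^2\delta}$. Then $\mathcal V\le\varepsilon^2/8$ except with probability $\delta/2$. This gives $|y_i-y_j|\le\varepsilon/2$ for all pairs, and hence alignment. ∎

### D. Notation and Preliminaries

Extend the means to $\mathbb R\cup\{\infty\}$ by making $\infty$ absorbing for $\oplus_+$ and $0$ absorbing for $\oplus_-$. For signed measures, let $\alpha\oplus\beta$ be the image of $\alpha\otimes\beta$ under the mean. With one argument fixed, a mean is a Möbius map or a constant, so preimages of arcs are arcs. Writing $|\beta|$ for the total variation norm, we get

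$$
\|\alpha\oplus\beta\|\le\|\alpha\|\,|\beta|.\tag{A.1}
$$

Give each round duration $\gamma$, so that phases last $\tau=\gamma T$. Let $\oplus_t$ be the mean in force at time $t$. The *mean-field flow* $\Phi_{s,t}$ on probability measures solves

$$
\partial_t\mu_t=\mu_t\oplus_t\mu_t-\mu_t .\tag{A.2}
$$

Equivalently, grow a rate-one Yule tree backward from time $t$ to time $s$, place independent samples of $\mu$ at its leaves, and apply the mean in force at each branch point. The root then has law $\Phi_{s,t}\mu$. By (A.1) and Grönwall's inequality,

$$
\|\Phi_{s,t}\mu-\Phi_{s,t}\mu'\|\le e^{t-s}\|\mu-\mu'\|.\tag{A.3}
$$

The mean of independent Cauchy variables is Cauchy with the mean complex parameter, and $x\mapsto-1/x$ sends $\mathsf P_z$ to $\mathsf P_{-1/z}$. Hence

$$
\mathsf P_z\oplus_\pm\mathsf P_{z'}=\mathsf P_{z\oplus_\pm z'},\tag{A.4}
$$

where boundary parameters denote point masses.

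**Disc coordinates.** Fix $z\in\mathbb H$. In Sections F–H, constants depend only on $z$. We use the coordinate $\zeta=(x-z)/(x-\bar z)$ and index Cauchy laws by points of the closed unit disc. The reference law becomes the uniform law $\mathsf P=\mathsf P_0$ on the unit circle. Let $\operatorname{dist}$ be arc length, normalized so that the circle has length one.

The two absorbing points become distinct points $\omega_+$ and $\omega_-$ of the circle. The mean with absorbing point $\omega$ is the arithmetic mean in the chart

$$
\chi_\omega(\zeta)=\mathrm i\,\frac{\omega+\zeta}{\omega-\zeta}.
$$

In particular, $\zeta\oplus0=\zeta/(2-\bar\omega\zeta)$.

Average a point $\zeta$ successively with $k$ independent uniform points, using means with absorbing points $\omega_1,\dots,\omega_k$. By (A.4), the result has law $\mathsf P_{g(\zeta)}$, where

$$
g(\zeta)=\frac{2^{-k}\zeta}{1-w\zeta},\qquad w=\sum_{j=1}^k2^{-j}\bar\omega_j .
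$$

Let $R$ be the length of the initial run of equal $\omega_j$, with $R=0$ if $k=0$. If $R=k$, then $1-|w|=2^{-R}$. Otherwise, the terms $R$ and $R+1$ give $1-|w|\ge2^{-R-1}(3-|2\omega_++\omega_-|)$. Thus

$$
\varrho:=\max_{|\zeta|=1}|g(\zeta)|\le C\,2^{R-k}.\tag{A.5}
$$

### E. Mean-Field Approximation over Bounded Times

**Lemma A.1.** *Consider consecutive rounds covering a time interval $[s,t]$ with $t-s\le1$. From any configuration with empirical law $\nu$, the final empirical law $\nu'$ satisfies*

$$
\mathbb P\big(\|\nu'-\Phi_{s,t}\nu\|>m^{-1/4}\big)\le Cm^{-1/4}.
$$

*Proof.* Give each active edge an independent uniform time within its round. Independently for each edge, couple its activations to a Poisson process of rate $1/m$. The coupling fails with probability at most $p^2$ per round, and so at most $m^{-2}$ over $[s,t]$.

Choose two clients independently and uniformly, and trace their ancestors backward in the Poisson model. Whenever a client joins the ancestors, reveal all its unrevealed edges. The number of ancestors is dominated by a Yule process started from two individuals and run for time one, which has a bounded second moment. In expectation $O(m)$ fresh edges are revealed, so a failed coupling is encountered with probability $O(1/m)$.

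The Poisson genealogy can be generated by two independent Yule trees whose lineages carry independent uniform client labels, until a label repeats. A repetition has probability $O(1/m)$. The two final values are therefore within $O(1/m)$ in total variation of two independent samples of $\Phi_{s,t}\nu$. For each arc $I$, it follows that

$$
\mathbb E\big(\nu'(I)-\Phi_{s,t}\nu(I)\big)^2\le C/m .
$$

Cut the circle at a point, and take the open and closed initial segments at $\lceil4m^{1/4}\rceil$ equally spaced quantiles of $\Phi_{s,t}\nu$. By Chebyshev's inequality, all their errors are at most $m^{-1/4}/4$, except with probability $Cm^{-1/4}$. Monotonicity then bounds the error of every arc by $m^{-1/4}$. ∎

The last step also applies to the empirical law of $m$ independent samples.

### F. The Linearized Flow

The perturbation $\sigma_t=\mu_t-\mathsf P$ satisfies

$$
\partial_t\sigma_t=2\,\sigma_t\oplus_t\mathsf P-\sigma_t+\sigma_t\oplus_t\sigma_t .
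$$

Expanding the linear part in its time-ordered series gives the propagator

$$
\mathcal U_{s,t}\sigma=\mathbb E\Big[2^k\int\mathsf P_{g(\zeta)}\,\sigma(d\zeta)\Big].\tag{A.6}
$$

Here $k$ counts the points of a rate-one Poisson process on $[s,t]$, and $g$ and $R$ are determined by the means in force at those points.

Let $R_+$ count the arithmetic points that precede every harmonic point, and define $R_-$ symmetrically. Then $R=\max(R_+,R_-)$. Let $\ell_\pm(u)$ be the time spent in each phase during $[s,u]$, so that $|\ell_+-\ell_-|\le\tau$. For $\beta\ge1$, differentiating in the right endpoint gives

$$
\mathbb E\beta^{R_+}=1+(\beta-1)\int_s^t\mathbf 1\{\oplus_u=\oplus_+\}\,e^{(\beta-1)\ell_+(u)-\ell_-(u)}\,du .\tag{A.7}
$$

The symmetric identity holds for $R_-$.

**Lemma A.2.** *If $\sigma$ has total mass zero, then $\|\mathcal U_{s,t}\sigma\|\le Ce^\tau(1+t-s)\|\sigma\|$.*

*Proof.* We claim that $\|\int\mathsf P_{g(\zeta)}\sigma(d\zeta)\|\le C\varrho\|\sigma\|$. If $\varrho>1/2$, this follows by applying (A.1) $k$ times. Suppose that $\varrho\le1/2$. On the disc of radius $1/2$, the function $\xi\mapsto\mathsf P_\xi(I)$ has gradient bounded uniformly in $I$. The image of the unit circle under $g$ is a circle of length at most $2\pi\varrho$. So $\zeta\mapsto\mathsf P_{g(\zeta)}(I)$ has variation at most $C\varrho$, and integration by parts proves the claim.

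By (A.5) and (A.6), $\|\mathcal U_{s,t}\sigma\|\le C\,\mathbb E[2^R]\,\|\sigma\|$. Identity (A.7) gives $\mathbb E2^R\le2+2e^\tau(t-s)$. ∎

Let $\Pi$ be the projection in $L^2(\mathsf P)$ onto the Fourier modes of order at least two in absolute value.

**Lemma A.3.** *For fixed $\tau$, the operator norm of $\Pi\,\mathcal U_{0,t}$ on $L^2(\mathsf P)$ tends to zero as $t\to\infty$.*

*Proof.* By duality and (A.6), it suffices to bound $\mathbb E[2^k\|h\circ g\|_{L^2}]$ for polynomials $h(\zeta)=\zeta^2h_1(\zeta)$.

Let the image circle of $g$ have center $\xi$ and radius $r_0\le1-|\xi|$. The subharmonic function $|h_1|^2$ is bounded by its Poisson integral. Its mean over the image circle is therefore at most $2\|h\|_{L^2}^2/(1-|\xi|)$, a special case of Gabriel's inequality. On the unit circle, $|g|^2=2^{-k}|g'|$. Changing variables gives

$$
\|h\circ g\|_{L^2}^2\le\varrho^2\,2^{-k}\int|h_1\circ g|^2|g'|\,d\mathsf P\le2^{1-k}\varrho^2\|h\|_{L^2}^2 .
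$$

By (A.5), the operator norm is at most $C\,\mathbb E[2^{R/2}\,2^{-(k-R)/2}]$. Let $R_\infty$ be the initial run on $[0,\infty)$. Identity (A.7) with $\beta=\sqrt2$ shows that $\mathbb E2^{R_\infty/2}<\infty$. Since $k-R\to\infty$ almost surely, dominated convergence applies. ∎

### G. Smoothing by the Interaction

Inequality (A.1) gives only $\|\sigma\oplus\sigma\|\le2\|\sigma\|$, so the nonlinear term is not automatically small. The next lemma supplies the missing gain.

**Lemma A.4.** *There are $\theta\in(0,1)$ and $\Lambda,C>1$ with the following property. Let $k\ge1$ and $D\le\Lambda^{-k}$. Let $X_0,\dots,X_k$ be independent, with laws within $D$ of $\mathsf P$. Let $Y$ be obtained by averaging $X_0$ successively with $X_1,\dots,X_k$, using any fixed sequence of means. Then $Y$ can be coupled with $Z\sim\mathsf P$ so that*

$$
\mathbb P\big(\operatorname{dist}(Y,Z)>C\theta^kD\big)\le C\theta^k .
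$$

*Proof.* Quantile coupling gives independent uniform points $Z_j$ with $\operatorname{dist}(X_j,Z_j)\le D$. Let $F_X$ and $F_Z$ be the maps that average their argument successively with $X_1,\dots,X_k$ and with $Z_1,\dots,Z_k$. Then $Y=F_X(X_0)$, and $F_Z(Z_0)$ is uniform.

**Step 1: $F_Z$ contracts near $Z_0$.** Let $Y_0=Z_0,Y_1,\dots,Y_k$ be the intermediate values in $F_Z(Z_0)$. Each is uniform. Step $j$ halves lengths in the chart $\chi_{\omega_j}$, so its derivative has modulus

$$
\frac12\,\frac{|\omega_j-Y_j|^2}{|\omega_j-Y_{j-1}|^2}.
$$

These ratios telescope within each run of equal means. If $0=j_0<\dots<j_q=k$ are the run boundaries, then

$$
\log|F_Z'(Z_0)|=-k\log2+\sum_{s=0}^q\phi_s(Y_{j_s}).
$$

Each $\phi_s$ is one of finitely many linear combinations of the functions $\log|\omega_\pm-\zeta|$. It has mean zero under $\mathsf P$ and exponential moments of small order. Hence $\int e^{\phi_s/\ell}d\mathsf P\le1+C\ell^{-2}$ for every large integer $\ell$.

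By (A.5), given the past up to $j_s$, the variable $Y_{j_{s+\ell}}$ has density at most $1+C2^{-\ell}$. Split the sum according to $s$ modulo $\ell$. Apply Hölder's inequality across the $\ell$ classes, and condition successively within each class. With $\alpha=\ell^{-2}$, this gives

$$
\mathbb E|F_Z'(Z_0)|^\alpha\le2^{-\alpha k}\exp\big(C(k+1)\ell^{-3}\big)\le2^{-\alpha k/2}
$$

for a sufficiently large fixed $\ell$. Therefore $|F_Z'(Z_0)|\le2^{-k/4}$, except with probability $2^{-\alpha k/4}$.

**Step 2: the two maps are close.** Identify the circle with the projective line. Up to conjugation by a rotation, averaging with $b$ is represented by

$$
\frac1{\sqrt2}\begin{pmatrix}1&\chi_\omega(b)\\0&2\end{pmatrix}\in SL_2(\mathbb R).
$$

This matrix and its derivative in $b$ have norm $O(\operatorname{dist}(b,\omega)^{-2})$. Put

$$
H=\prod_{j=1}^kC_1\operatorname{dist}(Z_j,\omega_j)^{-2},
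$$

with $C_1$ a large constant. Since $\mathbb EH^{1/4}\le C^k$, there is $\Lambda_0$ such that $H\le\Lambda_0^k$ except with probability $2^{-k}$.

Take $\Lambda=10\Lambda_0^2$ and work on this event. Then $(k+\pi)DH^2\le2^{-k}$, and in particular $D\le\frac12\operatorname{dist}(Z_j,\omega_j)$ for each $j$. By telescoping, the matrices $S_X,S_Z$ of the two maps satisfy

$$
\|S_Z\|_2=\|S_Z^{-1}\|_2\le H,\qquad\|S_X-S_Z\|_2\le kDH .
$$

**Step 3: the coupling.** The projective action of $S\in SL_2(\mathbb R)$ has derivative $\|Su\|^{-2}$ at a unit vector $u$. Let $u_0$ represent $Z_0$, and let $u$ be the nearer representative of a point within distance $D$ of it. Then

$$
\|S_Xu-S_Zu_0\|\le(k+\pi)DH\le\frac1{2H}\le\frac12\|S_Zu_0\| .
$$

So $|F_X'|\le4|F_Z'(Z_0)|$ on that neighborhood. Outside the two exceptional events,

$$
\operatorname{dist}\big(Y,F_X(Z_0)\big)\le4\cdot2^{-k/4}D .
$$

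Moreover $\|S_Z^{-1}S_X-I\|_2\le2^{-k}$. Given all variables with index at least one, the laws of $F_X(Z_0)$ and $F_Z(Z_0)$ thus differ by $O(2^{-k})$ in total variation. Hence $F_X(Z_0)$ can be coupled to equal a uniform point, except with probability $O(2^{-k})$. The lemma follows with $\theta=2^{-\alpha/4}$. ∎

### H. Stability for Polynomially Long Times

**Proposition A.5.** *There are $a,\eta_0>0$ such that the following holds for $\eta\le\eta_0$ and for any translate of the switching schedule. Let $(\nu_t)_{0\le t\le t_*}$ be a right-continuous path of probability measures with $\|\nu_0-\mathsf P\|\le\eta$. Suppose that it follows (A.2), except for at most $\eta^{-a}$ jumps, each of norm at most $\eta$. If $t_*\le\eta^{-a}$ and $e^\tau\le\eta^{-a}$, then $\|\nu_t-\mathsf P\|\le\sqrt\eta$ throughout.*

*Proof.* Put $D=\sqrt\eta$ and $\sigma_t=\nu_t-\mathsf P$. Extend the path by $\nu_t=\mathsf P$ for $t<0$, so that the initial error is one more jump. We will choose $a\le1/24$.

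**The nonlinear term.** We claim that there is $b\in(0,1/2]$, independent of $a$, such that

$$
\sup_{u\le s}\|\sigma_u\|\le D\quad\Longrightarrow\quad\|\sigma_s\oplus_s\sigma_s\|\le CD^{1+b}.\tag{A.8}
$$

Let $L=\beta\log(1/D)$, where $\beta=\min\{1/4,\,1/(4\log\Lambda)\}$. Let $\mu_u$ be the exact flow started from $\nu_{s-L}$. By (A.3), on $[s-L,s]$ we have

$$
\|\mu_u-\nu_u\|\le2\eta^{1-a}e^L\le D^{3/2},\qquad\|\mu_u-\mathsf P\|\le2D .
$$

Start a particle with law $\mu_{s-L}$. At each point $u$ of a rate-one Poisson process, average it with an independent sample of $\mu_u$. Its law solves the linear equation $\partial_u\lambda=\lambda\oplus_u\mu_u-\lambda$. So does $\mu$, and therefore its final value $Y$ has law $\mu_s$.

Except with probability $2e^{-L/10}$, the number $k$ of Poisson points lies in $[L/2,2L]$, and then $2D\le\Lambda^{-k}$. Condition on these points and apply Lemma A.4. For some fixed $b>0$ and all small $D$, we obtain a coupling with $Z\sim\mathsf P$ such that

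$$
\mathbb P\big(\operatorname{dist}(Y,Z)>D^{1+b}\big)\le D^b .
$$

Split $\sigma'=\mu_s-\mathsf P$ as $\sigma'_1+\sigma'_2$, according to whether this exceptional event occurs. The exceptional part satisfies $|\sigma'_1|\le2D^b$. On the other part, an arc separates $Y$ from $Z$ only if $Z$ is within $D^{1+b}$ of one of its endpoints. So $\|\sigma'_2\|\le4D^{1+b}$. By (A.1),

$$
\|\sigma'\oplus_s\sigma'\|\le\|\sigma'\|\,|\sigma'_1|+\|\sigma'_2\|\,|\sigma'|\le12D^{1+b}.
$$

Replacing $\sigma'$ by $\sigma_s$ changes the left side by at most $4D^{3/2}$. This proves (A.8).

**The bootstrap.** Let $J_j$ be the jump at time $s_j$. Variation of constants gives

$$
\sigma_t=\sum_{s_j\le t}\mathcal U_{s_j,t}J_j+\int_0^t\mathcal U_{s,t}(\sigma_s\oplus_s\sigma_s)\,ds .
$$

All the forcing terms have mass zero. Suppose that $\|\sigma_s\|\le D$ for every $s<t$. Lemma A.2 and (A.8) yield

$$
\|\sigma_t\|\le C\eta^{-3a}(\eta+D^{1+b})\le CD^{1+b-6a}.
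$$

With $a=b/12$ and $\eta_0$ small, this is at most $D/2$. By right continuity, the norm never exceeds $D$. ∎

### I. Attraction to the Cauchy Family

**Proposition A.6.** *Fix $\tau$. For an open dense set of initial densities in $\mathcal D$, there are $z\in\mathbb H$ and $C,c>0$ such that $\|\mu_t-\mathsf P_z\|\le Ce^{-ct}$ for all $t\ge0$.*

*Proof.* **Local attraction.** Fix a reference Cauchy law $\mathsf P$. The $L^2(\mathsf P)$ norm of relative densities is equivalent to the norm of $\mathcal D$. If two measures have relative densities $f$ and $f'$, their mean has relative density

$$
\mathbb E\big[f(Z)f'(Z')\,\big|\,Z\oplus Z'\big],
$$

where $Z,Z'$ are independent with law $\mathsf P$. Its norm is at most $\|f\|_{L^2}\|f'\|_{L^2}$. Thus (A.2) is a quadratic differential equation in $L^2(\mathsf P)$, and its flow is smooth wherever it exists.

By Lemma A.3, choose a multiple $t_1$ of $2\tau$ with $\|\Pi\,\mathcal U_{0,t_1}\|\le1/4$. Let $P_\xi$ be the relative density of $\mathsf P_\xi$. Write a density near $1$ as $f=P_\xi+h$, where $\xi=\int\zeta f\,d\mathsf P$. Then $h=\Pi h$. Every $P_\xi$ is stationary, so

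$$
\Phi_{0,t_1}f=P_\xi+\mathcal U_{0,t_1}h+O\big((|\xi|+\|h\|_{L^2})\|h\|_{L^2}\big).
$$

Let $(\xi',h')$ be the coordinates of the image. Then $|\xi'-\xi|\le C\|h\|_{L^2}$. Also

$$
\|\Pi(P_\xi-P_{\xi'})\|_{L^2}\le C(|\xi|+|\xi'|)\,|\xi-\xi'| .
$$

Hence $\|h'\|_{L^2}\le\frac12\|h\|_{L^2}$ in a small neighborhood of $1$. From a smaller neighborhood the iterates never leave it, since the changes in $\xi$ sum geometrically. They converge exponentially to a Cauchy law, and (A.3) covers the intermediate times.

Let $\mathcal O$ be the set of densities whose flow enters such an open neighborhood, for some reference law, at a multiple of $2\tau$. Continuous dependence on initial data shows that $\mathcal O$ is open.

**Density.** Poisson smoothing on the circle approximates every density in $\mathcal D$ by mixtures $\int\mathsf P_z\,\tilde\mu_0(dz)$, with $\tilde\mu_0$ compactly supported in $\mathbb H$. We show that these mixtures lie in $\mathcal O$. By (A.4), the mixing law $\tilde\mu_t$ itself follows (A.2), now inside $\mathbb H$.

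Consider

$$
\Psi(z)=\frac{1+|z|^2}{\operatorname{Im}z}.
$$

This function is invariant under $z\mapsto-1/z$, has compact sublevel sets, and has a positive definite Hessian. Each sublevel set is therefore closed under both means. On one that contains the support of $\tilde\mu_0$,

$$
\Psi(z\oplus_\pm z')\le\tfrac12\big(\Psi(z)+\Psi(z')\big)-c|z-z'|^2 .
$$

Put $v(t)=\iint|z-z'|^2\,d\tilde\mu_t\,d\tilde\mu_t$. Then $\frac d{dt}\int\Psi\,d\tilde\mu_t\le-c\,v(t)$, so $v$ is integrable. It is also Lipschitz by (A.2), and hence tends to zero. Along a subsequence of multiples of $2\tau$, the law $\tilde\mu_t$ converges to a point mass at some $z_*\in\mathbb H$. The corresponding mixtures converge to $\mathsf P_{z_*}$ in $\mathcal D$, so they enter its neighborhood. ∎

### J. Proofs of Theorem V.6 and Corollary V.7

**Theorem V.6.** Fix $n$ with $\gamma n\le m^c$, where $c<1/8$. Divide the $n$ steps into at most $2m^c+1$ blocks of duration at most one. Let $\nu_t$ equal the empirical law at block boundaries and follow (A.2) between them. By Lemma A.1, the initial sampling error and all jumps are at most $m^{-1/4}$, except with probability $Cm^{c-1/4}\le m^{-c}$. Work on this event.

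For (b), apply Proposition A.5 with $\eta=2m^{-1/4}$. Its hypotheses hold for large $m$ if $c<a/4$.

For (a), take an initial density from Proposition A.6, with limit $\mathsf P_z$, and put $t_0=\frac1{16}\log m$. By (A.3),

$$
\|\nu_{t_0}-\mathsf P_z\|\le Ct_0e^{t_0}m^{-1/4}+Ce^{-c't_0}\le m^{-c''}
$$

for some $c''\in(0,1/8]$. Apply Proposition A.5 from time $t_0$, with $\eta=m^{-c''}$ and $c<ac''$.

In both cases, (V.2) at $n=\lfloor m^c/\gamma\rfloor$ shows that both signs are still present when $m$ is large. Agreement of signs is permanent, so no earlier step was aligned. ∎

**Corollary V.7(a).** The kernel vectors $a$ and $v$ of Lemma V.3 are linearly independent. Choose a vector $w(x)$, affine in $x$, with $a^\top w(x)=1$ and $c_0v^\top w(x)=x$. Put

$$
\Sigma(x)^{-1}=I-aa^\top+w(x)w(x)^\top\succ0 .
$$

By (V.1), this covariance gives the initial value $x$. Compactly supported densities are dense in $\mathcal D$, so one of them lies in the open set of Theorem V.6(a). On its support, $\Sigma(x)$ has bounded condition number. ∎

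**Corollary V.7(b).** Let $\varphi\in(0,\pi)$ be the angle between $a$ and $v$. By (V.1),

$$
x_i^0=c_0\Big(\cos\varphi+\sin\varphi\,\frac{\xi\xi'}{\xi^2+1/m}\Big),
$$

where $\xi,\xi'$ are independent standard Gaussians. Unless $|\xi|\le m^{-1/3}$, the fraction equals $\xi'/\xi$ times a factor in $[1-m^{-1/3},1]$ that depends only on $\xi$. The initial law is therefore atomless and within $O(m^{-1/3})$ of a fixed Cauchy law. Theorem V.6(b) gives the lower bound.

For the upper bound, with probability tending to one all the $\Sigma_i$ have condition number at most $m^2$, so $\|G_i^0\|_2\le Cm^2$. By Section A, $\det\bar G=\frac1m\sum_ix_i^0$. Conditioning on $x_2^0,\dots,x_m^0$ gives $\mathbb P(|\det\bar G|\le m^{-2})=O(m^{-1/3})$. Since $\|\bar G^{-1}\|_2\le\|\bar G\|_2^{r-1}/|\det\bar G|$, we have $\kappa\le m^{O(r)}$ with probability tending to one. Theorem V.4, with $\delta=1/m$ and $p\lambda_2=\gamma$, completes the proof. ∎
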